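\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Closed-Form Capacity Bounds for Symbol-Asynchronous Relay Networks with Unknown Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a symbol-asynchronous Gaussian relay network is studied when only the destination knows the offsets. A source and $M-1$ relays send rectangular pulses over real, phase-aligned links, and each signal is delayed by at most $D$ symbols. Cooperation then creates inter-symbol interference (ISI). A least favorable ISI channel is found exactly at every signal-to-noise ratio (SNR), and is given by a Chebyshev polynomial. If the SNR at the relays is at least twice the coherent SNR at the destination, this yields a closed form within half a bit of capacity for all $M$, $D$ and powers. Two sharper laws are proved as $M\to\infty$, for equal powers whose sum is at least the noise level. Under the same condition on the relays, the gain over independent signals is asymptotic to $(D+1)\log\cosh\frac{\log M}{2(D+1)}$, uniformly in $D$, so it vanishes exactly when $D/\log^2M\to\infty$. If $D+1\le\log M/\log\log M$ and the ratio of the relay SNR to the sum of the powers tends to infinity, the unknown offsets cost $D+o(1)$ bits per symbol, and amplify-and-forward is asymptotically optimal.
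\end{abstract}

\section{Introduction}

Coherent combining has been a central benefit of relaying since the work of Cover and El Gamal \cite{CE}. When $M$ equally strong nodes send the same signal, the received power is $M$ times that of independent signals. This is worth up to $\frac12\log M$ nats per symbol, and it underlies the capacity results for large Gaussian relay networks in \cite{GV,ND}. Those results assume that the signals arrive together. With underwater acoustic links in mind, Choudhuri and Mitra \cite[Sec.~VI-E]{CM} modeled a relay channel with misaligned symbols as a relay channel with inter-symbol interference (ISI), and bounded its capacity for known offsets. They also remarked on offsets that the transmitters know only to lie in some set. We ask how much of this uncertainty the coherent gain of $M$ nodes can survive.

Let each offset lie anywhere in $[0,D]$ symbols. Let $P$ and $Q$ be the SNRs at the destination for independent signals and for aligned identical signals, and let $g$ be the SNR at each relay. Our answer is the expression
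\begin{equation}\label{eq:F}
F(P,Q)=\frac12\log(1+P)+(D+1)\log\cosh\left(\frac1{D+1}\arsinh\sqrt{\frac{Q-P}{1+P}}\right).
\end{equation}
For rectangular pulses and phase-aligned links, the capacity $C$ is within half a bit of $F$ whenever $g\ge2Q$. For equal powers, where $Q=MP$, it is within an absolute constant of $F$ under the weaker condition $g\ge\max\{P,1\}$. For equal powers with $P\ge1$ and $M\to\infty$, we also prove two exact asymptotic laws.
\begin{itemize}
\item If $g/P\to\infty$ and $D+1\le\log M/\log\log M$, then $C=\frac12\log(MP)-D\log2+o(1)$. Each symbol of timing uncertainty costs one bit.
\item If $g\ge2MP$, then $C-\frac12\log(1+P)\sim(D+1)\log\cosh\frac{\log M}{2(D+1)}$, uniformly in $D$. The gain is intact to first order when $D\ll\log M$, and it disappears when $D\gg\log^2M$.
\end{itemize}

The closest earlier converse is due to Ebrahimzadeh Saffar, Badiei Khuzani and Mitran \cite{EBM}. For a fixed number of nodes, they show that coherent gain is lost when the range of the offsets grows with the block length. We borrow their device of averaging over independent random delays after a discrete Fourier transform (DFT). Their delays are uniform. In our bound, that choice could not rule out a gain until $D$ is of order $\sqrt M$, so the main task is to find the worst delay distribution. Verd\'u \cite{Verdu} treated unknown symbol offsets for independent users, and Yemini, Somekh-Baruch and Leshem \cite{YSL} studied a two-user cognitive channel with a bounded unknown delay. The approximation for compound relay networks in \cite{ADT} has a gap proportional to the number of nodes, which exceeds the whole coherent gain. Niesen and Diggavi \cite{ND} obtained a gap independent of the number of relays for the synchronous symmetric diamond network. Our gaps to $F$ are independent of both $M$ and $D$.

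We find the worst delay distribution with the Schur recursion, in the form used for the nonlinear Fourier transform by Tao and Thiele \cite[Lectures 1--2]{TT}. The recursion and its Plancherel identity are classical. What makes them useful here is that the extremal polynomial has nonnegative coefficients. It can therefore serve as a delay distribution, and one extremal problem governs both achievability and converse.

Section II gives the model and solves the extremal problem. Section III derives decode-and-forward (DF) and amplify-and-forward (AF) rates and the upper bounds. Section IV takes the limit of many relays, Section V gives examples, and Section VI concludes.

\section{Channel Model and the Least Favorable ISI Channel}

\subsection{Channel Model}

Node $1$ is the source and nodes $2,\dots,M$ are full-duplex relays, with $M\ge2$. All signals are real. The gains to the destination are positive and are absorbed into the power constraints $\frac1n\sum_{i=1}^nE[x_m(i)^2]\le P_m$, where $P_m>0$. With $\xi$ the indicator function of $[0,1)$, the relays and the destination observe
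\begin{align}
y_m(i)&=\sqrt{g/P_1}\;x_1(i)+v_m(i),\qquad 2\le m\le M,\nonumber\\
y(t)&=\sum_{m=1}^M\sum_{i=1}^nx_m(i)\,\xi(t-i-\tau_m)+v(t).\label{eq:model}
\end{align}
The noises are independent, white and Gaussian, with unit variance or unit spectral density. The relay symbol $x_m(i)$ is a function of $y_m(1),\dots,y_m(i-1)$. As in \cite{CM}, matched filtering has removed the offsets on the source-relay links. For $M=2$ this is the symbol-asynchronous channel of \cite{CM} with rectangular waveforms.

The offset vector $\tau\in[0,D]^M$, with $D\ge0$ an integer, is constant over a codeword and known only to the destination. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish uniformly in $\tau$. Logarithms are natural, so one bit is $\log2$. We write
\[
N=D+1,\qquad P=\sum_mP_m,\qquad Q=\Big(\sum_m\sqrt{P_m}\Big)^2 .
\]
For an integer $i$ and $f\in[0,1)$, the noiseless part of $y(i+f)$ is
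\begin{equation}\label{eq:slices}
\sum_mx_m\big(i-d_m(f)\big),\qquad d_m(f)=\lceil\tau_m-f\rceil\in\{0,\dots,D\}.
\end{equation}

\subsection{The Least Favorable ISI Channel}

Let $\avg{\cdot}$ denote the average over the unit circle $z=e^{j\omega}$. The information rate of an ISI channel $q(z)$ with white Gaussian input and noise of unit variance is
\[
J(q)=\tfrac12\avg{\log(1+|q|^2)}.
\]
A \emph{profile} is a polynomial $p$ of degree at most $D$ with nonnegative coefficients and $p(1)=1$. If all nodes send the same signal with integer delays $d_m$, the destination sees the channel $\sum_m\sqrt{P_m}z^{d_m}$, which is $\sqrt Q$ times a profile. Define
\[
\psi_N(\lambda)=N\log\cosh(\lambda/N),\qquad \Phi_N(s)=\psi_N(\arsinh\sqrt s).
\]

\begin{theorem}\label{thm:isi}
(a) Every real polynomial $q$ of degree less than $N$ satisfies $J(q)\ge\Phi_N(q(1)^2)$.

(b) Let $s=\sinh^2\lambda$ with $\lambda>0$, and let $U_D$ be the Chebyshev polynomial of the second kind. Then
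\begin{equation}\label{eq:cheb}
p_s(e^{j\omega})=e^{jD\omega/2}\,\frac{U_D\big(\cosh(\lambda/N)\cos(\omega/2)\big)}{U_D\big(\cosh(\lambda/N)\big)}
\end{equation}
is a profile, $J(\sqrt s\,p_s)=\Phi_N(s)$, and
\begin{equation}\label{eq:recip}
\avg{\frac1{1+s|p_s|^2}}=1-\tanh\lambda\,\tanh(\lambda/N).
\end{equation}
\end{theorem}

The proof rests on the following form of the Schur recursion (compare \cite[Theorem 1 and Lemma 6]{TT}). Appendix A proves it for completeness.

\begin{lemma}\label{lem:schur}
For every real polynomial $q$ of degree less than $N$, there are real numbers $t_1,\dots,t_N$ such that
\begin{equation}\label{eq:schur}
J(q)=\sum_k\log\cosh t_k,\qquad q(1)=\sinh\sum_kt_k,\qquad \tanh t_1=q(0)e^{-J(q)}.
\end{equation}
For $t>0$, the polynomial $q(e^{j\omega})=e^{j(N-1)\omega/2}\sinh t\;U_{N-1}(\cosh t\cos(\omega/2))$ has nonnegative coefficients and satisfies \eqref{eq:schur} with every $t_k=t$.
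\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:isi}]
Part (a) follows from \eqref{eq:schur} because $\log\cosh$ is even and convex. The choice $t=\lambda/N$ in the lemma gives \eqref{eq:cheb} and $J(\sqrt s\,p_s)=\Phi_N(s)$. By (a), the differentiable function $s'\mapsto J(\sqrt{s'}\,p_s)-\Phi_N(s')$ is nonnegative. It vanishes at $s'=s$, so its derivative vanishes there. Hence
\[
\frac12\avg{\frac{s|p_s|^2}{1+s|p_s|^2}}=s\,\Phi_N'(s)=\frac12\tanh\lambda\,\tanh(\lambda/N),
\]
which is \eqref{eq:recip}.
\end{proof}

The polynomial \eqref{eq:cheb} is known in filter design as the Saram\"aki window \cite{Sar}. By Theorem \ref{thm:isi}, the expression \eqref{eq:F} satisfies
\begin{equation}\label{eq:Fmin}
F(P,Q)=\min_{\text{profiles }p}\ \tfrac12\avg{\log\big(1+P+(Q-P)|p|^2\big)}.
\end{equation}
We will also use four elementary estimates:
\begin{align}
&0\le\psi_N(\lambda)-(\lambda-N\log2)\le Ne^{-2\lambda/N},\label{eq:E1}\\
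&\psi_{N+1}(\lambda)\ge\psi_N(\lambda)-\log2,\label{eq:E2}\\
&\psi_{N'}(\lambda')\ge\frac N{N'}\Big(\frac{\lambda'}{\lambda}\Big)^2\psi_N(\lambda)\qquad(N'\ge N,\ 0<\lambda'\le\lambda),\label{eq:E3}\\
&\psi_N(\lambda)\ge0.43\,\lambda\min\{1,\lambda/N\}.\label{eq:E4}
\end{align}
The first comes from $\log\cosh x=x-\log2+\log(1+e^{-2x})$. The second holds because $\partial\psi_N/\partial N=\log\cosh x-x\tanh x\ge-\log2$ at $x=\lambda/N$. The last two hold because $x^{-2}\log\cosh x$ decreases, $x^{-1}\log\cosh x$ increases, and $\log\cosh1>0.43$. Iterating \eqref{eq:E2} gives
\begin{equation}\label{eq:Flow}
F(P,Q)\ge\tfrac12\log(1+Q)-D\log2 .
\end{equation}

\section{Bounds on the Capacity}

\subsection{Achievable Rate: Decode-and-Forward}

\begin{theorem}\label{thm:df}
Let $g\ge2Q$ and $0\le\theta\le\frac12$, and let $w$ be a real polynomial with $\avg{|w|^2}=1$. Then
\begin{equation}\label{eq:df}
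C\ge\min_{\text{profiles }p}\ \tfrac12\avg{\log\big(1+(1-\theta)P+\theta Q|wp|^2\big)}.
\end{equation}
\end{theorem}

One code must serve a continuum of offsets. The next lemma, proved in Appendix B, takes care of this.

\begin{lemma}\label{lem:net}
Consider random codes of length $n$ and rate $R$ in which node $m$ never spends more energy than $nP_m$. Suppose there is $c>0$ such that, for all large $n$, every $\tau$ has a decoder whose error probability, averaged over the code, is at most $e^{-cn}$. Then $C\ge R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:df}]
Use frames of $L>\deg w$ symbols, each preceded by a cyclic prefix of $D$ symbols that the receivers discard. In each frame let
\[
x_m=\sqrt{P_m}\,\big(\sqrt\theta\;w\circledast u+\sqrt{1-\theta}\;u_m\big),
\]
where $\circledast$ is circular convolution and $u,u_1,\dots,u_M$ are independent standard Gaussian vectors. Let $\Sigma$ be the covariance matrix of $x=(x_1,\dots,x_M)$.

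We first bound the mutual information $I_\tau$ between $x$ and the destination's output in one frame. The vector $d(f)$ in \eqref{eq:slices} is constant on each of at most $M+1$ subintervals of $[0,1)$, whose lengths $\ell_a$ sum to one. Integrating over these subintervals gives outputs $\sqrt{\ell_a}H_ax+v_a$ with independent standard Gaussian noises. Here $H_a$ shifts each $x_m$ cyclically by an integer $d_m\in\{0,\dots,D\}$ and adds the results. By concavity of $\log\det$,
\begin{align*}
I_\tau&=\tfrac12\log\det\Big(I+\sum_a\ell_a\Sigma^{1/2}H_a^TH_a\Sigma^{1/2}\Big)\\
&\ge\sum_a\frac{\ell_a}2\log\det(I+H_a\Sigma H_a^T).
\end{align*}
The matrix $H_a\Sigma H_a^T$ is circulant. Its eigenvalues are the values of $(1-\theta)P+\theta Q|wp|^2$ at the $L$th roots of unity, where $p=Q^{-1/2}\sum_m\sqrt{P_m}z^{d_m}$ is one of finitely many profiles. Thus $\liminf_L\inf_\tau I_\tau/(L+D)$ is at least the right side of \eqref{eq:df}. Fix a rate below that value, and fix a large $L$.

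We use block-Markov coding with backward decoding \cite{CE,KGG}. Each block consists of many frames and has its own random codebook. The codewords for $u,u_2,\dots,u_M$ are indexed by the previous message, and those for $u_1$ by the previous and current messages together. The message before the first block and the message of the last block are fixed.

A relay that knows the previous message subtracts the contribution of $u$ and decodes the current message at SNR $(1-\theta)g\ge Q$. This suffices, since the right side of \eqref{eq:df} is at most $\frac12\log(1+Q)$ by Jensen's inequality and $|p|\le1$. The destination works backward. Given the current message, the candidates for the previous one have independent codewords with covariance $\Sigma$ per frame, so any rate below $I_\tau/(L+D)$ can be decoded.

The information density of a frame equals its mutual information plus half the difference of two chi-square variables, each with the same number of degrees of freedom, at most $(M+1)L$. Threshold decoding and the Chernoff bound therefore give an error exponent that is positive uniformly in $\tau$. To meet the energy constraints, reduce the powers by an arbitrarily small amount and silence any node that is about to exceed its budget. This event has exponentially small probability and does not depend on $\tau$. Lemma \ref{lem:net} now applies. The rate lost in the last block vanishes as the number of blocks grows.
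\end{proof}

\subsection{Achievable Rate: Amplify-and-Forward}

The next bounds do not require the relays to decode.

\begin{theorem}\label{thm:af}
Let $P_m=P/M$ for all $m$, and put $P_e=Pg/(1+P+g)$.

(a) If $g\ge1$ and $\delta=2^N\sqrt2/(M-1)<1$, then
\[
C\ge\frac12\log\frac{(M-1)^2P_e}{M}-D\log2-\artanh\delta .
\]

(b) There is an absolute constant $c_1$ such that $C\ge F(P_e,MP_e)-c_1$ for all $M$, $D$, $P$ and $g$.
\end{theorem}

Part (b) uses random relay gains, an idea from randomized distributed space-time coding \cite{SS}, together with a published inequality.

\begin{lemma}[Lata{\l}a \cite{Lat}]\label{lem:lat}
There is an absolute constant $c_0$ such that every random vector $V$ with a log-concave distribution satisfies $E\log\|V\|\ge\frac12\log E\|V\|^2-c_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:af}]
The source sends $\sqrt{P/M}\,u$, with $u$ standard Gaussian, in frames of length $L$ with a cyclic prefix of length $D+1$. Relay $m$ is silent on the first symbol of the prefix and otherwise sends
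\[
x_m(i)=\alpha\beta_m\,y_m(i-1),\qquad \alpha^2=\frac P{M(1+g)}.
\]
The bounded gains $\beta_m$ satisfy $E\beta_m^2=1$. They are drawn independently for each relay and frame as part of the code.

The destination integrates over unit intervals. By \eqref{eq:slices}, node $m$ is then seen through the profile $h_m(z)=\int_0^1z^{d_m(f)}df$. If $\tau_m=k+b$ with $k$ an integer and $0\le b<1$, then $h_m=z^k(1-b+bz)$. On the unit circle this gives
\begin{equation}\label{eq:hm}
\cos^2(\omega/2)\le|h_m|^2\le1 .
\end{equation}
After the prefix is discarded, the frames are independent uses of a circular channel from $u$ with response
\[
H(z)=\sqrt{P/M}\;h_1(z)+\alpha\sqrt g\;z\sum_{m\ge2}\beta_mh_m(z),\qquad\deg H\le D+1 .
\]
Given the gains, the noise is Gaussian with covariance at most $(1+\alpha^2\sum_m\beta_m^2)I$. If the constant $\sigma^2$ bounds this factor, then
\begin{equation}\label{eq:afrate}
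C\ge\inf_\tau E_\beta\,J(H/\sigma).
\end{equation}
Indeed, as $L\to\infty$ the Riemann sums for $J(H/\sigma)$ converge uniformly in $(\tau,\beta)$. The error and energy estimates are as in the proof of Theorem \ref{thm:df}, with the mutual information of a frame now a bounded random variable. Lemma \ref{lem:net} gives \eqref{eq:afrate}.

(a) Take $\beta_m=1$, $\sigma^2=1+P/(1+g)$ and $q=H/\sigma$. Then
\[
q(1)^2\ge\frac{(M-1)^2P_e}M,\qquad 0\le\frac{q(0)}{q(1)}\le\frac{\sqrt{(1+g)/g}}{M-1}\le\frac{\sqrt2}{M-1}.
\]
Apply Lemma \ref{lem:schur} with $N+1$ in place of $N$. We have $\sum_kt_k=\arsinh q(1)\ge\log(2q(1))$ and $\log\cosh t\ge t-\log2$. Hence $J(q)\ge\log q(1)-N\log2$, and the last identity in \eqref{eq:schur} gives $\tanh t_1\le\delta$. Dropping the nonnegative term $\log\cosh t_1$ now improves the estimate to
\[
J(q)\ge\sum_{k=2}^{N+1}(t_k-\log2)\ge\log q(1)-D\log2-\artanh\delta .
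\]

(b) Take $\beta_m$ uniform on $[0,\sqrt3]$, with mean $\sqrt3/2$ and variance $1/4$. Take $\sigma^2=3(1+P/(1+g))$, so that $\alpha^2g/\sigma^2=P_e/(3M)$. Put $p(z)=E[H(z)]/E[H(1)]$. By \eqref{eq:hm}, on the unit circle,
\begin{align*}
1+\frac{E|H|^2}{\sigma^2}&\ge1+\frac{(M-1)P_e}{12M}\cos^2\frac\omega2+\frac{(M-1)^2P_e}{4M}|p|^2\\
&\ge\frac{\cos^2(\omega/2)}{24}\big(1+P_e+(M-1)P_e|p|^2\big).
\end{align*}
For each $\omega$, the vector $(1,\operatorname{Re}H/\sigma,\operatorname{Im}H/\sigma)$ is an affine image of a uniform point in a cube, so its distribution is log-concave. Apply Lemma \ref{lem:lat} and average over $\omega$, using $\frac12\avg{\log\cos^2(\omega/2)}=-\log2$. This gives
\[
E_\beta J(H/\sigma)\ge\tfrac12\avg{\log\big(1+P_e+(M-1)P_e|p|^2\big)}-c_0-\log2-\tfrac12\log24 .
\]
Since $p(1)=1$ and $\deg p\le D+1$, Theorem \ref{thm:isi}(a) and \eqref{eq:E2} bound the first term below by $F(P_e,MP_e)-\log2$.
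\end{proof}

\subsection{Capacity Upper Bound}

\begin{theorem}\label{thm:up}
Let $\lambda=\arcosh\sqrt M$. For all powers and all $g$,
\begin{align}
C&\le F(P,Q)+\tfrac12\log2,\label{eq:up1}\\
C&\le\tfrac12\log\big(1+P-\tanh\lambda\,\tanh(\lambda/N)\big)+\psi_N(\lambda).\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
Take a reliable sequence of codes of rate $R$, and restrict attention to integer offsets $d\in\{0,\dots,D\}^M$. The integrals of $y(t)$ over unit intervals are then sufficient statistics. Pad each $x_m$ with zeros to length $L=n+D$, so that the delays become cyclic shifts. Let $X_m(k)$ be the unitary DFT of $x_m$ at $\omega_k=2\pi k/L$.

The inputs are independent of the destination noise, and their joint law does not depend on $d$. Fano's inequality, the Gaussian entropy bound and Hadamard's inequality in the DFT basis give
\[
n(R-\epsilon_n)\le\frac12\sum_k\log\Big(1+E\Big|\sum_me^{-j\omega_kd_m}X_m(k)\Big|^2\Big),
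\]
where $\epsilon_n\to0$ uniformly in $d$. Average this over independent delays $d_m$, each distributed according to the coefficients of a profile $p$. Every cross term is multiplied by $\rho_k=|p(e^{j\omega_k})|^2\le1$, so Jensen's inequality yields
\begin{equation}\label{eq:avg}
n(R-\epsilon_n)\le\frac12\sum_k\log\big((1-\rho_k)(1+A_k)+\rho_k(1+B_k)\big),
\end{equation}
with $A_k=\sum_mE|X_m(k)|^2$ and $B_k=E|\sum_mX_m(k)|^2$. Parseval's identity and the Minkowski and Cauchy--Schwarz inequalities give
\[
\frac1L\sum_kA_k\le P,\qquad\frac1L\sum_kB_k\le Q,\qquad B_k\le MA_k .
\]

For \eqref{eq:up1}, bound the argument of the logarithm in \eqref{eq:avg} by
\[
\big(1+P+(Q-P)\rho_k\big)\Big(\frac{1+A_k}{1+P}+\frac{1+B_k}{1+Q}\Big).
\]
The second factor has average at most $2$. Apply Jensen's inequality to it, let $n\to\infty$, and take the minimizing profile in \eqref{eq:Fmin}.

For \eqref{eq:up2}, put $G_k=1+(M-1)\rho_k$ and bound the same argument by $1+A_kG_k=G_k(A_k+1/G_k)$. Applying Jensen's inequality to the second factor and letting $n\to\infty$, we obtain
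\begin{equation}\label{eq:anyp}
R\le J\big(\sqrt{M-1}\,p\big)+\frac12\log\left(P+\avg{\frac1{1+(M-1)|p|^2}}\right).
\end{equation}
Since $M-1=\sinh^2\lambda$, the choice $p=p_{M-1}$ and Theorem \ref{thm:isi}(b) complete the proof.
\end{proof}

The proof does not use the causality of the relays. At $D=0$, \eqref{eq:up2} reduces to the coherent bound $\frac12\log(1+MP)$, and as $D\to\infty$ it tends to $\frac12\log(1+P)$.

\subsection{Near-Optimality of the Achievable Rates}

Let $C_0$ be the capacity of the same network with $D=0$.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c_2$ such that the following hold for all $M$ and $D$.

(a) For arbitrary powers and $g\ge2Q$, $\ |C-F(P,Q)|\le\frac12\log2$.

(b) For equal powers and $g\ge\max\{P,1\}$, $\ |C-F(P,MP)|\le c_2$.

(c) For equal powers and $\max\{P,g\}\ge1$, $\ C_0-D\log2-c_2\le C\le C_0$.
\end{theorem}

\begin{proof}
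The upper bounds in (a) and (b) are \eqref{eq:up1}, and $C\le C_0$ is immediate.

For (a), use Theorem \ref{thm:df} with $\theta=\frac12$ and $w=1$. The argument of the logarithm is at least half of that in \eqref{eq:Fmin}.

For (b), note that $P/3\le P_e\le P$. By \eqref{eq:Fmin}, $F(P_e,MP_e)\ge F(P,MP)-\frac12\log3$, so Theorem \ref{thm:af}(b) gives the claim.

For (c), we have $P_e\ge\min\{P,g\}/3$. Theorem \ref{thm:af}(b) and \eqref{eq:Flow} give
\[
C\ge\tfrac12\log(1+M\min\{P,g\})-D\log2-c_1-\tfrac12\log3 .
\]
If $P\le g$, compare this with $C_0\le\frac12\log(1+MP)$. If $g<P$, the cut around the source gives
\[
C_0\le\tfrac12\log(1+Mg+P/M)\le\tfrac12\log2+\tfrac12\log\big(1+\max\{Mg,P/M\}\big).
\]
The preceding lower bound covers the case $Mg\ge P/M$. In the other case, direct transmission achieves $\frac12\log(1+P/M)$.
\end{proof}

\section{Limiting Capacity for Many Relays}

In this section the powers are equal, $P\ge1$, and $D$, $P$ and $g$ may vary with $M$. We keep $\lambda=\arcosh\sqrt M$, so that
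\begin{equation}\label{eq:lam}
\tfrac12\log M\le\lambda\le\tfrac12\log M+\log2 .
\end{equation}
For a short range of offsets, the gap between the bounds closes.

\begin{theorem}\label{thm:bit}
If $M\to\infty$ with $g/P\to\infty$ and $D+1\le\log M/\log\log M$, then
\[
C=\tfrac12\log(MP)-D\log2+o(1),
\]
and AF with constant gains achieves this rate.
\end{theorem}

\begin{proof}
We have $1-\tanh\lambda\tanh(\lambda/N)\le4e^{-2\lambda/N}\le4M^{-1/N}$. Thus \eqref{eq:up2}, \eqref{eq:E1} and \eqref{eq:lam} give
\[
C\le\tfrac12\log(MP)-D\log2+(N+2)M^{-1/N}.
\]
The last term tends to zero, because $M^{-1/N}\le1/\log M$ and $N=o(\log M)$. Theorem \ref{thm:af}(a) gives the matching lower bound, since $P_e/P\to1$ and $\delta\to0$.
\end{proof}

For a long range of offsets the coherent gain is small, and an additive gap says little about it. The next theorem controls its relative error for every $D$.

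\begin{theorem}\label{thm:gain}
Let $g\ge2MP$ and $\Delta=C-\frac12\log(1+P)$. For all $M$ and $D$,
\begin{equation}\label{eq:gain}
(1-4/\lambda)\,\psi_N(\lambda)\le\Delta\le\psi_N(\lambda).
\end{equation}
Consequently, as $M\to\infty$, uniformly in $D$, $P$ and $g$,
\[
\Delta=\Big(1+O\big(1/\log M\big)\Big)\,(D+1)\log\cosh\frac{\log M}{2(D+1)} .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:up2}. For the lower bound, we concentrate the common signal near $\omega=0$. In Theorem \ref{thm:df} take
\[
K=\lceil N/\lambda\rceil,\qquad\theta=\frac1{2K},\qquad w(z)=\frac{1+z+\dots+z^{K-1}}{\sqrt K}.
\]
For every profile $p$, the product $wp$ has degree less than $N+K-1$ and equals $\sqrt K$ at $z=1$. By Theorem \ref{thm:isi}(a),
\[
C\ge\tfrac12\log\big(1+(1-\theta)P\big)+\Phi_{N+K-1}(s),\qquad s=\frac{\theta KMP}{1+(1-\theta)P}\ge\frac M4 .
\]
Now $\arsinh\sqrt s\ge\frac12\log M\ge\lambda-\log2>0$ and $N+K-1\le N(1+1/\lambda)$. By \eqref{eq:E3},
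\[
\Phi_{N+K-1}(s)\ge\frac{(1-(\log2)/\lambda)^2}{1+1/\lambda}\,\psi_N(\lambda)\ge\Big(1-\frac{2.4}\lambda\Big)\psi_N(\lambda).
\]
By \eqref{eq:E4}, the first term falls short of $\frac12\log(1+P)$ by at most
\[
-\tfrac12\log(1-\theta)\le\theta\le\tfrac12\min\{1,\lambda/N\}\le\frac{1.2}\lambda\,\psi_N(\lambda).
\]
This proves \eqref{eq:gain}. The last assertion follows from \eqref{eq:lam} and \eqref{eq:E3}.
\end{proof}

Theorem \ref{thm:gain} exhibits two scales. If $D/\log M\to a\in(0,\infty)$, the fraction $2a\log\cosh\frac1{2a}$ of the gain $\frac12\log M$ is retained. If $D/\log M\to\infty$, then
\[
\Delta\sim\frac{\log^2M}{8D}.
\]
Hence $\Delta\to\infty$ if and only if $D/\log^2M\to0$, and $\Delta\to0$ if and only if $D/\log^2M\to\infty$.

\section{Illustrative Examples}

\subsection{A network with 1024 transmitters}

For $M=1024$, the bound $\psi_N(\lambda)$ on the coherent gain takes the following rounded values. By \eqref{eq:up2}, it applies to every relaying strategy and all powers.
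\begin{center}
\begin{tabular}{c|ccccccc}
$D$&0&1&2&4&8&16&64\\\hline
bits&5.00&4.04&3.26&2.25&1.34&0.73&0.19
\end{tabular}
\end{center}
The first symbol of uncertainty lowers the bound by almost the full bit of Theorem \ref{thm:bit}.

\subsection{Uniform delays are far from the worst}

The zeros of the uniform profile lie on the unit circle, so $\avg{\log|p|}=-\log(D+1)$ and
\[
J(\sqrt{M-1}\,p)\ge\tfrac12\log(M-1)-\log(D+1).
\]
With this profile and large $P$, \eqref{eq:anyp} shows a loss of at most about $\log(D+1)$, and leaves room for a gain until $D$ is of order $\sqrt M$. In contrast, for fixed $D$ the profile \eqref{eq:cheb} tends to $((1+z)/2)^D$ as $s\to\infty$, and this limit has $\avg{\log|p|}=-D\log2$. At high SNR, the worst delays are thus those that accumulate from $D$ independent one-symbol slips, each of probability one half.

\subsection{Offsets known to the transmitters}

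In \cite{CM}, uncertain offsets are handled by taking an infimum of the rates over the uncertainty set. This infimum must be taken before the inputs are optimized. To see why, take equal powers, $P\ge1$ and $g\ge2MP$, and reveal $\tau$ to all nodes. Node $m$ can wait $D-\lfloor\tau_m\rfloor$ symbols, which brings all offsets into $[D,D+1]$. An idle interval of $D$ symbols between blocks preserves causality. The scheme of Theorem \ref{thm:gap}(a), for a range of one symbol, then achieves at least $\frac12\log(1+MP)-\frac32\log2$ for every $\tau$, by \eqref{eq:Flow}. For fixed $D$ and $M\to\infty$, Theorem \ref{thm:bit} shows that this exceeds $C$ by at least $D-\frac32-o(1)$ bits.

\section{Conclusions}

Unknown offsets turn cooperating transmitters into an ISI channel, and the least favorable such channel can be found in closed form. For rectangular pulses, phase-aligned links and $g\ge2Q$, this determines the capacity to within half a bit for any number of relays and any range of offsets. With equal powers and many relays, under the conditions of Section IV, a short range costs one bit per symbol of uncertainty, and the last of the coherent gain is lost on the scale $D\asymp\log^2M$. For a weak first hop, $g\ll P$, our result is only one-sided: with equal powers and $P\ge1$, the offsets cost at most $D$ bits plus a constant. We have not shown that this loss is necessary in that regime.

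\appendices

\section{Proof of Lemma \ref{lem:schur}}

Call a pair $(r,q)$ of real polynomials \emph{admissible of order $k$} if $|r|^2=1+|q|^2$ on the unit circle, $r$ has no zero in the closed unit disk, $r(0)>0$, and $\deg q<k$. For $k=0$ the last condition means $q=0$. Such a pair has four properties.
\begin{itemize}
\item $J(q)=\log r(0)$, by the mean value property of $\log|r|$.
\item $|q/r|<1$ on the closed disk, by the maximum principle.
\item $\deg r\le\max\{\deg q,0\}$, because $r(z)r(1/z)=1+q(z)q(1/z)$ and $r(0)\ne0$.
\item If $k=0$, then $r=1$, by the preceding property.
\end{itemize}
By the Fej\'er--Riesz theorem, every real $q$ of degree less than $N$ belongs to an admissible pair of order $N$.

Given a pair of order $k\ge1$, define $t$ by $\tanh t=q(0)/r(0)$, and set
\[
\tilde r=r\cosh t-q\sinh t,\qquad z\tilde q=q\cosh t-r\sinh t .
\]
The last expression vanishes at $z=0$ and has degree less than $k$. So $\tilde q$ is a polynomial of degree less than $k-1$, and it is zero if $k=1$. On the circle, $|\tilde r|^2-|\tilde q|^2=1$. Also $\tilde r=r\cosh t\,(1-(q/r)\tanh t)$ has no zero in the closed disk, and $\tilde r(0)=r(0)/\cosh t$. Hence $(\tilde r,\tilde q)$ is admissible of order $k-1$, and
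\begin{equation}\label{eq:step}
\begin{pmatrix}r\\q\end{pmatrix}=T_t(z)\begin{pmatrix}\tilde r\\\tilde q\end{pmatrix},\qquad
T_t(z)=\begin{pmatrix}\cosh t&z\sinh t\\\sinh t&z\cosh t\end{pmatrix}.
\end{equation}
After $N$ steps, with parameters $t_1,\dots,t_N$, we reach the pair $(1,0)$. Therefore $r(0)=\prod_k\cosh t_k$. Since $T_t(1)T_{t'}(1)=T_{t+t'}(1)$, we also have $q(1)=\sinh\sum_kt_k$. Together with the definition of $t_1$, this proves \eqref{eq:schur}.

Conversely, \eqref{eq:step} maps an admissible pair of order $k-1$ to one of order $k$. Indeed, it preserves $|r|^2-|q|^2$ on the circle, and $r=\tilde r\cosh t\,(1+z(\tilde q/\tilde r)\tanh t)$ has no zero in the closed disk. Moreover $r(0)=\tilde r(0)\cosh t$ and $q(0)/r(0)=\tanh t$. For $t>0$, the pair $T_t(z)^N(1,0)^T$ thus satisfies \eqref{eq:schur} with every $t_k=t$, and its coefficients are nonnegative.

Finally, the matrix $S=e^{-j\omega/2}T_t(e^{j\omega})$ has determinant $1$ and trace $2x$, where $x=\cosh t\cos(\omega/2)$. The Cayley--Hamilton theorem gives $S^N=U_{N-1}(x)S-U_{N-2}(x)I$, with $U_{-1}=0$. The lower left entry gives the stated formula for $q$. \qed

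\section{Proof of Lemma \ref{lem:net}}

We use the covering argument that is standard for compound Gaussian channels \cite{RV}. A grid of spacing $n^{-2}$ in $[0,D]^M$ has $(Dn^2+1)^M$ points. The sum of the error probabilities over the grid therefore has expectation tending to zero. Fix a code for which this sum is at most its expectation.

For general $\tau$, use the decoder of a nearest grid point. Changing $\tau_m$ by $\eta\le1$ changes the waveform of node $m$ by a function whose squared $L^2$ norm is
\[
\eta\sum_i\big(x_m(i)-x_m(i-1)\big)^2\le4\eta nP_m .
\]
The two noiseless received waveforms thus differ in $L^2$ norm by at most $2\sqrt{Q/n}$. By Pinsker's inequality, the two output laws, given all transmitted symbols, differ in total variation by at most $\sqrt{Q/n}$. The joint law of the message and the transmitted symbols does not depend on $\tau$. Hence the error probability at $\tau$ exceeds that at the grid point by at most $\sqrt{Q/n}$. \qed

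\end{document}
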